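# A short proof of the characterisation of sparse well-posedness classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grasmair has characterised the linear operators from $\ell^2$ into a real Hilbert space, bounded or not, that map the set of $s$-sparse vectors homeomorphically onto its image. His conditions are an upper norm bound, a lower norm bound, and an angle condition. We give a short proof of this theorem in its full generality. The necessity of all three conditions follows from one fact: disjoint compact and closed sets have positive distance. Their sufficiency follows from one two-sided estimate, which also gives a linear error bound, with a support-dependent constant, for quasi-solutions whenever these exist.

**Key words.** Sparsity, well-posedness class, quasi-solutions, strengthened Cauchy–Schwarz inequality.

**MSC.** 65J20, 47A52.

## 1. Introduction

An ill-posed linear equation may become stably solvable once the unknown is confined to a suitable set. In sparse regularization, the natural candidate is the set $X_s$ of vectors with at most $s$ non-zero coefficients. Sparsity alone, however, does not guarantee stability. Lorenz [5] has shown that a Tikhonov functional which penalises the size of the support may even fail to have a minimiser. Some assumption on the operator is therefore needed.

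In compressed sensing, this assumption is usually phrased in terms of the restricted isometry and orthogonality constants of Candès and Tao [2]. For general unions of subspaces, Lu and Do [6] have characterised injectivity and stability with uniform Lipschitz constants. Well-posedness in the sense of Hadamard asks only for continuity of the operator and its inverse. The operators that have this property on $X_s$ were determined by Grasmair [4, Theorem 3.1].

The proof in [4], which is the only earlier one known to us, consists of five separate arguments with sequences. Three of them show by contradiction that the conditions are necessary, and the other two establish the continuity of the operator and of its inverse. It also uses the assertion, stated there without proof, that the supremum in the angle condition is attained.

In this note we prove the same result, Theorem 3.1 below, with one direct argument for each implication. No sequences occur, and the attainment of that supremum is not needed. For necessity, we observe that each of the three conditions expresses that a compact set and a closed set are a positive distance apart. For sufficiency, injectivity and both continuity statements are read off from a single estimate. The tools are classical. The passage from distances to angles is a known way of proving strengthened Cauchy–Schwarz inequalities (see Aldaz [1], and [3] for background). The estimate applies the computation behind [2, Lemma 1.2] to the splitting of supports already used in [4]. Our contribution is the reduction of the theorem to these two steps. Both are carried out in full, and no result from the cited papers is assumed.

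## 2. Sparse regularization

Throughout, $\Lambda$ is a non-empty countable set, $Y$ is a real Hilbert space, $s\ge 1$ is an integer, and $A\colon \ell^2(\Lambda)\to Y$ is linear but not necessarily bounded. We write $e^\lambda$ for the standard basis vectors and put

$$\operatorname{supp}(x):=\{\lambda\in\Lambda: x_\lambda\neq0\},\qquad X_s:=\{x\in\ell^2(\Lambda):|\operatorname{supp}(x)|\le s\}.$$

For $\Gamma\subset\Lambda$, we identify $\ell^2(\Gamma)$ with the space of vectors supported in $\Gamma$. A *quasi-solution* for data $y^\delta\in Y$ is a minimiser of $\|Ax-y^\delta\|$ over $x\in X_s$. The following notion is classical (see [7]).

**Definition 2.1.** *A set $X\subset\ell^2(\Lambda)$ is a* well-posedness class *for $A$ if $A\colon X\to A(X)$ is a homeomorphism with respect to the norm topologies.*

We need one fact about metric spaces. If $K$ is compact, $F$ is closed, and $K\cap F=\emptyset$, then

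$$\operatorname{dist}(K,F)>0. \tag{2.1}$$

Indeed, the continuous function $\operatorname{dist}(\cdot,F)$ is positive on $K$, and so has a positive minimum there. If one of the sets is empty, the distance is $+\infty$.

## 3. Well-posedness classes

The constants of [4] are

$$\rho_s:=\sup_{x\in X_s\setminus\{0\}}\frac{\|Ax\|}{\|x\|},\qquad \sigma_s:=\inf_{x\in X_s\setminus\{0\}}\frac{\|Ax\|}{\|x\|},$$

and, for $\Omega\subset\Lambda$,

$$\tau_s(\Omega):=\sup_{u,v}\frac{\langle Au,Av\rangle}{\|Au\|\,\|Av\|}. \tag{3.1}$$

Here $u\in\ell^2(\Omega)$ and $v\in X_s$ range over all pairs with disjoint supports and with $Au\neq0$ and $Av\ne0$. If there is no such pair, the supremum is taken to be $0$. In [4], it is written as an iterated supremum, first over $v$ and then over $u$. Since $v$ may be replaced by $-v$, the value does not change if the numerator is replaced by its modulus.

**Theorem 3.1** (Grasmair [4]). *For $X_s$ to be a well-posedness class for $A$, it is necessary and sufficient that*

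$$\rho_s<\infty, \tag{3.2}$$

$$\sigma_s>0, \tag{3.3}$$

$$\tau_s(\Omega)<1\quad\text{whenever }\Omega\subset\Lambda\text{ and }|\Omega|\le s. \tag{3.4}$$

*Proof. Necessity.* Let $A\colon X_s\to A(X_s)$ be a homeomorphism. If $K$ is compact, $F$ is closed in $X_s$, and $K\subset X_s\setminus F$, then $A(K)$ and $A(F)$ have the same properties in $A(X_s)$. Applying (2.1) in both spaces, we find $d\in(0,1]$ such that

$$\|u-v\|\ge d\quad\text{and}\quad\|Au-Av\|\ge d\qquad\text{for all }u\in K,\ v\in F. \tag{3.5}$$

We make three choices of $K$ and $F$.

- For $K=\{0\}$ and $F=\{v\in X_s:\|Av\|=1\}$, homogeneity gives $\rho_s\le 1/d$.

- For $K=\{0\}$ and $F=\{v\in X_s:\|v\|=1\}$, homogeneity gives $\sigma_s\ge d$.

- Given $|\Omega|\le s$ and $\Gamma\subset\Omega$, take
$$K=\{u\in\ell^2(\Gamma):\|Au\|=1\},\qquad F=\{v\in X_s: v=0\text{ on }\Gamma\}.$$
By injectivity, $\|A\,\cdot\|$ is a norm on the finite dimensional space $\ell^2(\Gamma)\subset X_s$, so $K$ is compact. The set $F$ is closed in $X_s$ and disjoint from $K$. Choose one $d$ that serves for the finitely many $\Gamma\subset\Omega$. Any pair in (3.1) can be scaled so that $\|Au\|=\|Av\|=1$, and then (3.5) with $\Gamma=\operatorname{supp}(u)$ gives
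$$\langle Au,Av\rangle=1-\tfrac12\|Au-Av\|^2\le1-\tfrac12d^2.$$
Hence $\tau_s(\Omega)<1$.

*Sufficiency.* Assume (3.2)–(3.4), fix $x\in X_s$, and put $\tau:=\tau_s(\operatorname{supp}(x))<1$. For $z\in X_s$, write $z-x=u+v$, where $u$ is the part on $\operatorname{supp}(x)$ and $v$ is the part outside it. Both parts lie in $X_s$, the second because $\operatorname{supp}(v)\subset\operatorname{supp}(z)$. With $N:=\|Au\|^2+\|Av\|^2$, we have

$$\bigl|\,\|Az-Ax\|^2-N\bigr|=2|\langle Au,Av\rangle|\le2\tau\|Au\|\,\|Av\|\le\tau N.$$

As $\|u\|^2+\|v\|^2=\|z-x\|^2$, the number $N$ lies between $\sigma_s^2\|z-x\|^2$ and $\rho_s^2\|z-x\|^2$. Therefore

$$(1-\tau)\,\sigma_s^2\,\|z-x\|^2\le\|Az-Ax\|^2\le(1+\tau)\,\rho_s^2\,\|z-x\|^2. \tag{3.6}$$

The constants are positive, finite, and independent of $z$. Since $x$ was arbitrary, the right inequality shows that $A|_{X_s}$ is continuous, and the left one shows that it is injective with continuous inverse. ∎

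**Corollary 3.2.** *Let $X_s$ be a well-posedness class for $A$, let $x^\dagger\in X_s$, and let $\|Ax^\dagger-y^\delta\|\le\delta$. Then every $z\in X_s$ with $\|Az-y^\delta\|\le\delta$ satisfies*

$$\|z-x^\dagger\|\le\frac{2\delta}{\sigma_s\sqrt{1-\tau_s(\operatorname{supp}(x^\dagger))}}.$$

*In particular, this holds for every quasi-solution $z$, if one exists.*

*Proof.* Insert $\|Az-Ax^\dagger\|\le2\delta$ into (3.6). The residual of a quasi-solution is at most that of $x^\dagger$, and hence at most $\delta$. ∎

**Remark 3.3.** The proof of (3.4) in [4] starts from a vector $u$ that maximises the inner supremum over $v$ in (3.1). The existence of such a vector needs an argument of its own, because the admissible vectors $v$ change with $\operatorname{supp}(u)$, and the inner supremum can be discontinuous in $u$. Separating the whole compact set $K$ from $F$ makes this step unnecessary. It also derives (3.4) without the help of (3.2).

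## 4. Examples

The two examples below play no part in the proof. The first shows that both bounds in (3.6) can be attained, and that the lower constant cannot in general be chosen independently of $x$.

**Example 4.1.** Let $\Lambda=\mathbb N\times\{1,2\}$ and $Y=\ell^2(\Lambda)$, and choose $t_k\in(0,1)$ with $t_k\to1$. Let $A$ be the block diagonal operator given by

$$Ae^{k,1}=e^{k,1},\qquad Ae^{k,2}=t_ke^{k,1}+\sqrt{1-t_k^2}\;e^{k,2}.$$

Each block is invertible and has norm at most $\sqrt2$, so $A$ is injective and bounded. We have $\rho_1=\sigma_1=1$ and $\tau_1(\{(k,i)\})=t_k<1$. Thus $X_1$ is a well-posedness class. For $x=e^{k,1}$ and $z=\pm e^{k,2}$,

$$\|Az-Ax\|^2=(1\mp t_k)\|z-x\|^2,$$

which gives equality on the left and on the right of (3.6), respectively. Since $t_k\to1$, the inverse of $A|_{X_1}$ is not uniformly continuous.

The second example shows that the finite dimensionality used in the proof of (3.4) is essential.

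**Example 4.2.** Take the same operator, and let $U_i:=\ell^2(\mathbb N\times\{i\})$ for $i=1,2$. Then $A$ is isometric on each $U_i$. Hence the sets $A(U_1)$ and $A(U_2)$ are closed, and $A^{-1}$ is continuous on each of them and therefore on their union. So $U_1\cup U_2$ is a well-posedness class. Nevertheless, the disjointly supported vectors $e^{k,1}\in U_1$ and $e^{k,2}\in U_2$ have images of norm one with inner product $t_k\to1$. The analogue of (3.4) can therefore fail for a well-posedness class made up of infinite dimensional coordinate subspaces.

## 5. Conclusion

Grasmair's characterisation rests on two elementary observations. A homeomorphism preserves disjoint pairs of compact and closed sets, and this forces all three conditions. Conversely, the angle condition controls the cross term in $\|Au+Av\|^2$, and together with the norm bounds this gives (3.6). As a by-product, well-posedness on $X_s$ always implies a two-sided Lipschitz estimate at each point of $X_s$, with constants that depend on the point only through its support.

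## References

[1] J.M. Aldaz, *Strengthened Cauchy–Schwarz and Hölder inequalities*, J. Inequal. Pure Appl. Math., 10(4), Article 116, 2009.

[2] E.J. Candès and T. Tao, *Decoding by linear programming*, IEEE Trans. Inf. Theory, 51(12), 4203–4215, 2005.

[3] V. Eijkhout and P. Vassilevski, *The role of the strengthened Cauchy–Buniakowskii–Schwarz inequality in multilevel methods*, SIAM Rev., 33(3), 405–419, 1991.

[4] M. Grasmair, *Well-posedness classes for sparse regularization*, Commun. Math. Sci., 9(4), 1129–1141, 2011.

[5] D. Lorenz, *Convergence rates and source conditions for Tikhonov regularization with sparsity constraints*, J. Inv. Ill-Posed Prob., 16(5), 463–478, 2008.

[6] Y.M. Lu and M.N. Do, *A theory for sampling signals from a union of subspaces*, IEEE Trans. Signal Process., 56(6), 2334–2345, 2008.

[7] A.N. Tikhonov and V.Y. Arsenin, *Solutions of Ill-Posed Problems*, John Wiley & Sons, Washington, D.C., 1977.
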